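\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{com}{Comment}
\newtheorem{ex}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\bf On maximal scores and the exact optimality of Swiss pairing in Huber's tournament model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An even number of players play a fixed number of rounds, without draws and with rematches allowed. For equally strong players, we prove that Swiss pairing, which matches neighbours in the current standings, makes the maximal score stochastically largest among all adaptive pairing rules. This is a case of a comparison inequality that gives the exact lower counterpart of Huber's (1963) inequality. It follows that in Huber's model, with one strong player in an otherwise equal field, no procedure with as many rounds is more likely to find that player. The result is non-asymptotic: it holds for every number of rounds and every strength of the strong player, and for every positive prior if the standings are ordered by posterior probability. Yet, under the uniform prior, Swiss pairing is the least powerful pairing rule for testing whether a strong player is present.
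\end{abstract}

\section{Introduction and Background}

In a \emph{tournament with $r$ rounds}, an even number $n$ of players is split into $n/2$ pairs in every round. Each pair plays one game, which gives one point to the winner and none to the loser. The pairing of a round may depend on all earlier results and on independent randomization, and two players may meet more than once. We write $s(t)=(s_1(t),\ldots,s_n(t))$ for the scores after $t$ rounds, $s_i=s_i(r)$ for the final scores, and $s_{(1)}\le\cdots\le s_{(n)}$ for their order statistics. Unless stated otherwise, $s(0)=0$. A round-robin is the case where $r=n-1$ and the pairings are fixed in advance so that any two players meet once.

Call a pairing \emph{Swiss for} $x\in\mathbb{R}^n$ if the players can be listed as $i_1,\ldots,i_n$ so that
\[
x_{i_1}\le x_{i_2}\le\cdots\le x_{i_n}
\quad\text{and the pairs are}\quad
\{i_1,i_2\},\{i_3,i_4\},\ldots,\{i_{n-1},i_n\}.
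\]
Tied players may be listed in any order. In a \emph{Swiss tournament}, the pairing of round $t+1$ is always Swiss for $s(t)$. This is the plainest form of the Swiss system, also known as Danish or king-of-the-hill pairing. Unlike the form used in chess, it does not forbid rematches.

Let $P_0$ be the law under which every game is decided by an independent fair coin. Fix $1/2<p<1$ and put $q=1-p$. Let $P_i$ be the law under which player $i$, the \emph{outlier}, wins each game with probability $p$, while the games between other players remain fair. \cite{TD1963} studied the probability that a round-robin selects the outlier. Their work led to the following result.

\begin{result}[\citealp{H1963}]
In a round-robin, the outlier has the highest score with probability tending to $1$ as $n\to\infty$. Moreover, for any winning probabilities and any $k_1,\ldots,k_n$,
\begin{equation}
\label{eq:huber}
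P(s_1\le k_1,\ldots,s_n\le k_n)\le P(s_1\le k_1)\cdots P(s_n\le k_n).
\end{equation}
\end{result}

\cite{MM2022} extended \eqref{eq:huber} to games in which several points are shared, and applied it to the maximal score. \cite{R2022} obtained related bounds for binomial games. \cite{MR2023} proved that round-robin scores are negatively associated. Their Theorem 3 also yields \eqref{eq:huber} under $P_0$ for every tournament in our sense. For later work on knockout tournaments and on extreme scores, see \cite{SZH2025} and \cite{M2026}.

Inequality \eqref{eq:huber} gives the same bound for all tournaments with $r$ rounds, so it cannot say which of them is best at finding the best player. That question goes back at least to \cite{D1959} and \cite{G1960}, who compared particular small designs. \cite{BH1963} studied how to rank the players once a round-robin has been played. \cite{Ma1975} proved optimality properties of knockout plans among plans with $n-1$ games. \cite{A1994} and \cite{F1994} bounded the numbers of rounds and games needed for a prescribed confidence.

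The evidence on the Swiss system comes largely from simulation, and it is mixed. \cite{Ap1995} found it a weak way to select the best player. \cite{SBC2022} found it the most accurate of the formats they tested, but with its least clear advantage in the choice of the winner; see also \cite{CS2026}. \cite{GJ2005} proposed Bayesian pairings that are optimal one round at a time. The idea of using each observation to separate hypotheses of similar posterior probability is familiar from coding with feedback \citep{B1964}. We know of no earlier theorem that identifies an exactly optimal tournament for all even $n$ and all $r$.

Here we prove such a theorem. If $\cS$ is a Swiss tournament and $\cT$ is any tournament with the same $n$ and $r$, then
\begin{equation}
\label{eq:intro}
P_0^{\cS}(s_{(n)}\le k)\le P_0^{\cT}(s_{(n)}\le k)\qquad\text{for every }k.
\end{equation}
This follows from a general comparison inequality (Theorem \ref{thm:main}), which also identifies the tournament that minimizes the left side of \eqref{eq:huber} under $P_0$. We deduce that Swiss pairing is exactly optimal for selecting the outlier (Theorem \ref{thm:select}), and that it is the worst pairing rule for detecting that there is one (Theorem \ref{thm:test}). For general winning probabilities close to $1/2$, it is optimal for selection to first order (Corollary \ref{cor:local}). Section \ref{sec:ex} shows that optimality can fail when two players are to be selected or when draws are allowed.

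\section{Main Results}

Let $e_1,\ldots,e_n$ be the unit vectors of $\Z^n$. Denote by $\cC$ the set of symmetric functions $U:\Z^n\to\mathbb{R}$ such that
\begin{equation}
U(x+e_i+e_k)+U(x+e_j+e_l)\ \ge\ U(x+e_i+e_l)+U(x+e_j+e_k)
\tag{C}\label{eq:C}
\end{equation}
whenever $i,j,k,l$ are distinct, $x_i\le x_j$ and $x_k\le x_l$. By symmetry, \eqref{eq:C} is an equality if $x_i=x_j$ or $x_k=x_l$. Denote by $\cC_+$ the set of nonnegative $U\in\cC$ that also satisfy $U(x+e_i)\ge U(x+e_j)$ whenever $x_i\le x_j$.

\begin{thm}
\label{thm:main}
Let $n$ be even. Let $\cS$ be a Swiss tournament and $\cT$ any tournament, both with $r$ rounds and the same initial scores $s(0)\in\Z^n$.
\begin{enumerate}
\item[(a)] If $U\in\cC$, then $E_0^{\cS}\,U(s(r))\le E_0^{\cT}\,U(s(r))$.
\item[(b)] If $U_1,\ldots,U_r\in\cC_+$, then
\[
E_0^{\cS}\prod_{t=1}^rU_t(s(t))\le E_0^{\cT}\prod_{t=1}^rU_t(s(t)).
\]
\end{enumerate}
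\end{thm}

\begin{proof}
Define commuting shift operators by $(z_iU)(x)=U(x+e_i)$, and put $D_{ij}=z_i-z_j$. Then \eqref{eq:C} reads $D_{ij}D_{kl}U(x)\ge0$. For a pairing $\pi$, let
\[
A_\pi=\prod_{\{i,j\}\in\pi}\frac{z_i+z_j}{2},
\qquad\text{and let}\qquad
MU(x)=\min_\pi A_\pi U(x).
\]
Thus $A_\pi U(x)$ is the expected value of $U$ after one fair round played from $x$ with pairing $\pi$. We use three assertions, which are proved in Appendices \ref{app:1}, \ref{app:2} and \ref{app:3}.
\bigskip

\noindent{\bf Assertion 1.} If $U\in\cC$ and $\pi$ is Swiss for $x$, then $A_\pi U(x)=MU(x)$.
\medskip

\noindent{\bf Assertion 2.} If $U\in\cC$, then $MU\in\cC$.
\medskip

\noindent{\bf Assertion 3.} If $U,V\in\cC_+$, then $MU\in\cC_+$ and $UV\in\cC_+$.
\bigskip

Condition on the first $t$ rounds and on the pairing of round $t+1$. For every tournament and every function $V$, this gives
\begin{equation}
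\label{eq:step}
E_0\left[V(s(t+1))\mid\text{the first $t$ rounds}\right]\ \ge\ MV(s(t)).
\end{equation}
By Assertion 1, equality holds if $V\in\cC$ and the tournament is Swiss.

For (a), put $V_t=M^{r-t}U$, so that $V_t\in\cC$ by Assertion 2. Applying \eqref{eq:step} to $V_{t+1}$ for $t=r-1,\ldots,0$, we obtain $E_0U(s(r))\ge V_0(s(0))$, with equality for a Swiss tournament.

For (b), put $U_0=1$, $V_r=U_r$, and $V_t=U_t\cdot MV_{t+1}$ for $0\le t<r$. By Assertion 3, every $V_t$ lies in $\cC_+$. Multiply \eqref{eq:step}, applied to $V_{t+1}$, by the nonnegative quantity $U_0(s(0))\cdots U_t(s(t))$ and take expectations. Doing this for $t=r-1,\ldots,0$ gives $E_0\prod_{t=1}^rU_t(s(t))\ge V_0(s(0))$, again with equality for a Swiss tournament.
\end{proof}

\begin{com}
Carrying a class of inequalities through a dynamic programming operator is a standard method; see \cite{K2007}. Assertion 1 is the usual exchange argument for sorted matchings. The new step is Assertion 2. Each $A_\pi U$ fails to be symmetric in general, and the minimizing pairing varies among the four points in \eqref{eq:C}. The identity \eqref{eq:identity} in Appendix \ref{app:2} shows that the loss caused by this variation is always absorbed.
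\end{com}

The next lemma supplies the functions that we need. A function $f:\Z\to[0,\infty)$ is \emph{log-concave} if its support is an interval and $f(u)^2\ge f(u-1)f(u+1)$ for all $u$.

\begin{lem}
\label{lem:class}
\begin{enumerate}
\item[(i)] If $f$ is log-concave, then $\prod_{i}f(x_i)$ belongs to $\cC_+$.
\item[(ii)] If $g:\Z\to\mathbb{R}$ is convex and $\phi$ is convex on an interval containing all values of $\sum_ig(x_i)$, then $\phi\left(\sum_ig(x_i)\right)$ belongs to $\cC$.
\end{enumerate}
\end{lem}

\begin{proof}
Call the function $U$. In (i), the quantity $\Delta(u,v)=f(u+1)f(v)-f(u)f(v+1)$ is nonnegative for $u\le v$. Moreover, $D_{ij}U(x)$ and $D_{ij}D_{kl}U(x)$ are nonnegative multiples of $\Delta(x_i,x_j)$ and $\Delta(x_i,x_j)\Delta(x_k,x_l)$, respectively.

In (ii), let $G=\sum_hg(x_h)$ and $\delta_h=g(x_h+1)-g(x_h)$. Under the conditions of \eqref{eq:C}, we have $\delta_i\le\delta_j$ and $\delta_k\le\delta_l$. Hence $G+\delta_i+\delta_l$ and $G+\delta_j+\delta_k$ lie between $G+\delta_i+\delta_k$ and $G+\delta_j+\delta_l$, and the two pairs have the same sum. Convexity of $\phi$ gives \eqref{eq:C}.
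\end{proof}

\begin{cor}
\label{cor:max}
Let $n$ be even, and consider all tournaments with $r$ rounds under $P_0$.
\begin{enumerate}
\item[(a)] For any integers $k_1,\ldots,k_n$, the probability $P_0(s_1\le k_1,\ldots,s_n\le k_n)$ is minimized by always choosing a pairing that is Swiss for $(s_i(t)-k_i)_{i=1}^n$.
\item[(b)] For any intervals $I_1,\ldots,I_r$, bounded or not, a Swiss tournament minimizes the probability that $s_i(t)\in I_t$ for all $i$ and all $1\le t\le r$.
\end{enumerate}
In particular, \eqref{eq:intro} holds: a Swiss tournament makes $s_{(n)}$ stochastically largest. It also makes $s_{(1)}$ stochastically smallest.
\end{cor}

\begin{proof}
Indicators of intervals are log-concave. For (a), apply Theorem \ref{thm:main}(a) with initial scores $-k_i$ and $U(x)=\prod_i1\{x_i\le0\}$. For (b), apply Theorem \ref{thm:main}(b) with $U_t(x)=\prod_i1\{x_i\in I_t\}$.
\end{proof}

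\begin{com}
The minimum can be far below Huber's bound. Let $B_m\sim Bin(m,1/2)$ and $\mu=E(B_r-k)_+$. Then
\begin{equation}
\label{eq:azuma}
P_0^{\cS}(s_{(n)}\le k)\le\exp(-2n^2\mu^2/r).
\end{equation}
To see this, put $g_t(u)=E(u+B_{r-t}-k)_+$. The sum $Z_t=\sum_ig_t(s_i(t))$ is a martingale with $Z_0=n\mu$, and $Z_r=0$ when $s_{(n)}\le k$. A game between $i$ and $j$ in round $t+1$ changes it by $\pm\frac12\{\delta(s_i(t))-\delta(s_j(t))\}$, where $\delta(u)=g_{t+1}(u+1)-g_{t+1}(u)$ is nondecreasing with values in $[0,1]$. For a Swiss pairing the absolute differences in braces sum to at most $1$. Thus $|Z_{t+1}-Z_t|\le1/2$, and \eqref{eq:azuma} follows from the Azuma--Hoeffding inequality. When $r$ is large and $k=r/2+O(\sqrt r)$, the exponent in \eqref{eq:azuma} has order $n^2$, whereas the exponent given by \eqref{eq:huber} has order $n$.
\end{com}

We turn to Huber's model. A \emph{selection procedure} plays at most $r$ rounds of disjoint games, chosen adaptively, and then names a player $J$. It may randomize, leave players idle, and stop early. Knockouts, repeated round-robins, and group stages followed by playoffs are all of this form. Put $\theta=p/q>1$.

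\begin{thm}
\label{thm:select}
Let $n$ be even and $1/2<p<1$. Suppose that player $i$ is the outlier with prior probability $w_i$, where at most one $w_i$ is zero. Among all selection procedures with at most $r$ rounds, the probability $\sum_iw_iP_i(J=i)$ of correct selection is maximized by the following one: play $r$ rounds, always with a pairing that is Swiss for $(w_i\theta^{s_i(t)})_{i=1}^n$, and name a player for whom $w_i\theta^{s_i}$ is largest.

For the uniform prior, this is a Swiss tournament followed by the choice of a top scorer. It is optimal simultaneously for all $p$ and $r$, and its probability of correct selection is
\begin{equation}
\label{eq:pcs}
\frac{(2q)^r}{n}\,E_0^{\cS}\,\theta^{s_{(n)}}.
\end{equation}
If all ties are broken uniformly at random, it also maximizes $\min_iP_i(J=i)$.
\end{thm}

\begin{proof}
Since $n$ is even, idle players can be paired with each other and their results ignored. We may therefore assume that the procedure plays a tournament with $r$ full rounds. The likelihood ratio of its history under $P_i$ with respect to $P_0$ is
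\begin{equation}
\label{eq:LR}
L_i=(2p)^{s_i}(2q)^{r-s_i}=(2q)^r\theta^{s_i},
\end{equation}
because the factors due to the pairing rule and to the other players' games cancel. Hence
\begin{equation}
\label{eq:bayes}
\sum_iw_iP_i(J=i)=(2q)^rE_0\left[w_J\theta^{s_J}\right]
\le(2q)^r\int_0^\infty P_0\left(\max_iw_i\theta^{s_i}>y\right)dy,
\end{equation}
with equality when $J$ maximizes $w_i\theta^{s_i}$.

Fix $y>0$. If $w_i>0$, put $c_i=\lceil\log_\theta(w_i/y)\rceil$, so that
\[
s_i(t)+c_i=\left\lceil\log_\theta\left(w_i\theta^{s_i(t)}/y\right)\right\rceil.
\]
If $w_i=0$, choose an integer $c_i$ such that $c_i+r$ is less than $0$ and less than every other $c_j$. The event $\{\max_iw_i\theta^{s_i}\le y\}$ is then $\{s_i\le-c_i\text{ for all }i\}$. Any list that orders the numbers $w_i\theta^{s_i(t)}$ also orders the numbers $s_i(t)+c_i$. By Corollary \ref{cor:max}(a), the stated pairing rule therefore maximizes the integrand in \eqref{eq:bayes}. The rule does not depend on $y$, so it maximizes the integral. This proves optimality and \eqref{eq:pcs}.

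For the uniform prior and uniformly random tie-breaking, $P_i(J=i)$ does not depend on $i$, and so equals \eqref{eq:pcs}. For any other procedure, $\min_iP_i(J=i)$ is at most the average over $i$, which is at most \eqref{eq:pcs}.
\end{proof}

\begin{com}
By \eqref{eq:LR}, the numbers $w_i\theta^{s_i(t)}$ are proportional to the posterior probabilities after $t$ rounds. The case of one zero weight covers an odd field that is completed by a house player known not to be the outlier.
\end{com}

Now let $\bar P=n^{-1}\sum_iP_i$ be the law of a tournament with a uniformly chosen outlier. Swiss pairing reveals the most about who the outlier is, and the least about whether there is one.

\begin{thm}
\label{thm:test}
Let $n$ be even and $1/2<p<1$. Among all tournaments with $r$ rounds, in each of which everyone plays, a Swiss tournament minimizes
\begin{enumerate}
\item[(a)] the expected entropy, under $\bar P$, of the posterior distribution of the outlier;
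\item[(b)] for every $0<\alpha<1$, the power of the most powerful level $\alpha$ test of $P_0$ against $\bar P$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:LR}, the likelihood ratio of $\bar P$ with respect to $P_0$ is $L=n^{-1}(2q)^r\sum_i\theta^{s_i}$. By Lemma \ref{lem:class}(ii) and Theorem \ref{thm:main}(a), a Swiss tournament minimizes $E_0\phi(L)$ for every convex $\phi$ on $(0,\infty)$.

The posterior probability of player $i$ is $L_i/(nL)$. Under $P_0$, each $s_i$ is $Bin(r,1/2)$ in every tournament. The expected posterior entropy is therefore
\[
-\frac1n\sum_iE_0\left[L_i\log\frac{L_i}{nL}\right]
=\log n-r\{p\log(2p)+q\log(2q)\}+E_0[L\log L],
\]
which proves (a). By the Neyman--Pearson lemma, the power in (b) equals
\[
\inf_{c\ge0}\left\{c\alpha+E_0(L-c)_+\right\}.
\]
A Swiss tournament minimizes the expression in braces for every $c$.
\end{proof}

Outside Huber's model we obtain a local statement. Let $(a_{uv})$ be an antisymmetric $n\times n$ matrix with $|a_{uv}|\le1$ and $\bar a=(n-1)^{-1}\sum_va_{1v}>0$. The players receive unobserved types through a uniformly random permutation $\sigma$. Given $\sigma$, player $i$ beats player $j$ with probability $(1+\epsilon a_{\sigma(i)\sigma(j)})/2$, independently from game to game. The aim is to name the player of type $1$. No transitivity is assumed.

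\begin{cor}
\label{cor:local}
Let $n$ be even, $r\ge1$ and $0<\epsilon\le2/(nr)$. A top scorer of a Swiss tournament has type $1$ with a probability that is within $nr^2\epsilon^2/4$ of
\[
\frac1n+\frac{\epsilon\bar a}{n}\,E_0^{\cS}\left(2s_{(n)}-r\right).
\]
No selection procedure with at most $r$ rounds improves on this probability by more than $nr^2\epsilon^2/2$.
\end{cor}

\begin{proof}
As before, we may assume that all $N=nr/2$ games are played. Given $\sigma$, the likelihood ratio with respect to $P_0$ is the product of the factors $1+\epsilon a_{\sigma(u)\sigma(v)}$ over all games, where $u$ is the winner and $v$ the loser. Its terms of degree at least two in $\epsilon$ have a sum of absolute value at most $(1+\epsilon)^N-1-N\epsilon\le N^2\epsilon^2$.

The average of $a_{\sigma(u)\sigma(v)}$ over permutations with $\sigma(i)=1$ is $\bar a$ if $u=i$, is $-\bar a$ if $v=i$, and is $0$ otherwise. Consequently, for every procedure,
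\[
\left|P(\sigma(J)=1)-\frac1n-\frac{\epsilon\bar a}{n}E_0(2s_J-r)\right|\le\frac{N^2\epsilon^2}{n}=\frac{nr^2\epsilon^2}{4}.
\]
Finally, $E_0s_J\le E_0s_{(n)}\le E_0^{\cS}s_{(n)}$ by \eqref{eq:intro}.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example shows a strict gain over the round-robin. The other two show limits on how far the results can be extended. Scores are listed in decreasing order.

\begin{ex}[Six players and five rounds]
After three Swiss rounds under $P_0$, the scores are $(3,2,2,1,1,0)$ with probability $5/8$. Each of $(3,2,1,1,1,1)$, $(2,2,2,2,1,0)$ and $(2,2,2,1,1,1)$ has probability $1/8$. Only the last position can lead to $s_{(6)}=3$, and it does so with probability $1/4$. In the round-robin, inclusion and exclusion give
\[
P_0(s_{(6)}\ge4)=6\cdot\frac6{32}-15\cdot\frac5{256}+20\cdot\frac1{2048}=\frac{431}{512}.
\]
The two distributions of the maximal score are as follows.
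\begin{center}
\begin{tabular}{lccc}
\toprule
 & $3$ & $4$ & $5$\\
\midrule
Swiss & $16/512$ & $400/512$ & $96/512$\\
Round-robin & $81/512$ & $335/512$ & $96/512$\\
\bottomrule
\end{tabular}
\end{center}
For $p=3/4$ and the uniform prior, \eqref{eq:bayes} shows that the round-robin finds the outlier with probability about $0.536$. The Swiss tournament achieves about $0.571$, and no five-round procedure achieves more.
\end{ex}

\begin{ex}[Selecting two players]
Let $n=4$ and $r=3$, take the uniform prior, and suppose that we want a list of two players that contains the outlier. By \eqref{eq:LR}, the best list succeeds with probability $2q^3E_0(\theta^{s_{(4)}}+\theta^{s_{(3)}})$. After two Swiss rounds the scores are $(2,1,1,0)$. A third Swiss round gives each of
\[
(3,2,1,0),\qquad(3,1,1,1),\qquad(2,2,2,0),\qquad(2,2,1,1)
\]
with $P_0$-probability $1/4$. Pairing the leader with the last player instead gives $(3,2,1,0)$ and $(2,2,1,1)$ with probability $1/2$ each. This raises the probability of success by $pq(p-q)/2>0$. Thus Swiss pairing need not be optimal for selecting two players.
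\end{ex}

\begin{ex}[Chess tournament with draws]
Award $2$, $1$ and $0$ points for a win, a draw and a loss. Let each game be drawn with probability $d\in(0,1)$ and won by either player with probability $c=(1-d)/2$. Take $n=6$ and $r=3$, and consider the event $\{s_{(6)}\le4\}$. With positive probability, the first round gives the scores $(2,2,1,1,0,0)$.

Suppose that the last round is Swiss. If the scores exceeding $2$ before that round are $(4)$, $(3,3)$ or $(3,3,3)$, the event has probability $c$, $d$ or $d(1-c)$, respectively. If they include a $4$ and one more score, it has probability $0$. From $(2,2,1,1,0,0)$, a Swiss second round therefore gives the event the probability
\[
2c^2d+2c(1-c)d^2+d^3.
\]
Pairing each leader with a player on one point gives $(1-c)^2d$ instead. The first expression minus the second is $c^2d(1-2d)$. Hence \eqref{eq:intro} fails for every draw probability $0<d<1/2$. We do not know whether it holds for $1/2\le d<1$.
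\end{ex}

\section*{Appendix}
\appendix

\section{Proof of Assertion 1}
\label{app:1}

\begin{proof}
Relabel the players so that $x_1\le\cdots\le x_n$ and $\pi$ consists of $\{1,2\},\{3,4\},\ldots$. Let $\pi'\ne\pi$ be another pairing, and let $\{i,k\}$, with $k=i+1$, be the first pair of $\pi$ that is not in $\pi'$. Then $\pi'$ contains pairs $\{i,l\}$ and $\{k,j\}$ with $j,l>k$. In particular, $x_i\le x_j$ and $x_k\le x_l$. Let $\pi''$ be obtained from $\pi'$ by replacing these two pairs with $\{i,k\}$ and $\{j,l\}$. We have
\[
(z_i+z_l)(z_k+z_j)-(z_i+z_k)(z_j+z_l)=D_{ij}D_{kl}.
\]
The remaining factors of $A_{\pi'}$ and $A_{\pi''}$ agree, have nonnegative coefficients, and do not shift the coordinates $i,j,k,l$. Hence $A_{\pi'}U(x)\ge A_{\pi''}U(x)$ by \eqref{eq:C}. The pairing $\pi''$ contains $\{i,k\}$ and all earlier pairs of $\pi$, so finitely many such steps lead to $\pi$. Thus $A_{\pi'}U(x)\ge A_\pi U(x)$.
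\end{proof}

\section{Proof of Assertion 2}
\label{app:2}

\begin{proof}
Put $V=MU$. This function is symmetric, because the minimum runs over all pairings. It therefore suffices to prove $D_{ij}D_{kl}V(x)\ge0$ for distinct $i,j,k,l$ with $x_i<x_j$ and $x_k<x_l$. Since the coordinates are integers, adding a vector of zeros and ones cannot reverse either inequality. Hence
\begin{equation}
\label{eq:shift}
D_{ij}D_{kl}U(x+y)\ge0\qquad\text{for all }y\in\{0,1\}^n.
\end{equation}
In particular, $A_\pi D_{ij}D_{kl}U(x)\ge0$ for every pairing $\pi$.

A \emph{score group} is a maximal set of players with equal coordinates in $x$. Suppose that the players are listed in nondecreasing order of $x$, and that one point is added to each player in a final segment, possibly empty, of each score group. Then the list is still in nondecreasing order. We use this observation in both cases below.
\medskip

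\noindent\emph{Case (i).} $x_j\ne x_k$ and $x_i\ne x_l$.

No score group meets both $\{i,k\}$ and $\{j,l\}$. List the players in nondecreasing order of $x$, with the members of $\{i,j,k,l\}$ last within their score groups. Let $\pi$ pair consecutive players in this list. By the observation, $\pi$ is Swiss for both $x+e_i+e_k$ and $x+e_j+e_l$. Assertion 1 gives $V=A_\pi U$ at these two points. At $x+e_i+e_l$ and $x+e_j+e_k$, we have $V\le A_\pi U$ by definition. Therefore
\[
D_{ij}D_{kl}V(x)\ge A_\pi D_{ij}D_{kl}U(x)\ge0.
\]

\noindent\emph{Case (ii).} $x_j=x_k$ or $x_i=x_l$.

Interchanging the pairs $(i,j)$ and $(k,l)$ if necessary, we may assume that
\[
x_i<x_j=x_k<x_l.
\]
List the players in nondecreasing order of $x$, with $i$ and $l$ last in their score groups, and with $j,k$, in this order, the last two in theirs. Let $\pi$ pair consecutive players in this list. Then $\pi$ is Swiss for $x+e_i+e_k$ and for $x+e_k+e_l$. By symmetry, $V(x+e_j+e_l)=V(x+e_k+e_l)$. Using Assertion 1 for the two positive terms and $V\le A_\pi U$ for the two negative terms, we obtain
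\begin{align}
D_{ij}D_{kl}V(x)&\ge A_\pi\left(z_iz_k+z_kz_l-z_iz_l-z_jz_k\right)U(x)\nonumber\\
&=A_\pi\left(D_{ij}D_{kl}-z_lD_{jk}\right)U(x).
\label{eq:loss}
\end{align}

For polynomials $Q,Q'$ in the shifts, write $Q\equiv Q'$ if $Q-Q'$ changes sign when $z_j$ and $z_k$ are interchanged. Since $x_j=x_k$ and $U$ is symmetric, $Q\equiv Q'$ implies $QU(x)=Q'U(x)$. The relation is preserved by addition, and by multiplication by a polynomial that involves neither $z_j$ nor $z_k$. Every polynomial is equivalent to its image under the interchange.

If $\{j,k\}\in\pi$, then $A_\pi z_lD_{jk}\equiv0$, and \eqref{eq:loss} is nonnegative by \eqref{eq:shift}.

Otherwise, $\pi$ pairs $j$ with its predecessor $a$ in the list, and $k$ with its successor $b$. The choice of the list ensures that
\begin{equation}
\label{eq:ab}
\text{either }a=i\text{ or }x_i<x_a,\qquad\text{and}\qquad x_b\le x_l.
\end{equation}
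It may happen that $b=l$, but $a\ne l$ and $b\ne i$. Write $A_\pi=\frac14R\,(z_a+z_j)(z_k+z_b)$, where $R$ is the product of the factors of the other pairs. Thus $R$ is an average of shifts by vectors $y\in\{0,1\}^n$ with $y_a=y_b=y_j=y_k=0$. We claim that
\begin{align}
&(z_a+z_j)(z_k+z_b)\left(D_{ij}D_{kl}-z_lD_{jk}\right)\nonumber\\
&\qquad\equiv(z_az_k+z_az_b+z_jz_k+z_kz_b)D_{ij}D_{kl}\nonumber\\
&\qquad\qquad+z_kz_lD_{jk}D_{ia}+z_iz_kD_{jk}D_{bl}.
\label{eq:identity}
\end{align}
First, $(z_az_b+z_jz_k)z_lD_{jk}\equiv0$ and $z_jz_bz_lD_{jk}\equiv-z_kz_bz_lD_{jk}$, so
\[
(z_a+z_j)(z_k+z_b)z_lD_{jk}\equiv z_kz_lD_{jk}D_{ab}.
\]
Second, interchanging $z_j$ and $z_k$ and using $D_{ik}D_{jl}=D_{ij}D_{kl}+D_{jk}D_{il}$, we get
\[
z_jz_bD_{ij}D_{kl}\equiv z_kz_bD_{ij}D_{kl}+z_kz_bD_{jk}D_{il}.
\]
The left side of \eqref{eq:identity} is therefore equivalent to the first term on its right side plus $z_kD_{jk}(z_bD_{il}-z_lD_{ab})$. Now \eqref{eq:identity} follows from
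\[
z_bD_{il}-z_lD_{ab}=z_iz_b-z_az_l=z_lD_{ia}+z_iD_{bl}.
\]
These calculations remain valid when $a=i$ or $b=l$.

It remains to multiply the three terms on the right of \eqref{eq:identity} by $R$, apply them to $U$ at $x$, and check their signs.

The first term is nonnegative by \eqref{eq:shift}, since every monomial of $R\,(z_az_k+z_az_b+z_jz_k+z_kz_b)$ is a shift by a vector in $\{0,1\}^n$.

The second term vanishes if $a=i$. Otherwise $j,k,i,a$ are distinct, and the term is an average of values $D_{jk}D_{ia}U(x')$ with $x'=x+y+e_k+e_l$ and $y$ as above. Here $x'_j<x'_k$, and $x'_i\le x_i+1\le x_a=x'_a$ by \eqref{eq:ab}. These values are nonnegative by \eqref{eq:C}.

The third term vanishes if $b=l$. Otherwise $j,k,b,l$ are distinct, and the term is an average of values $D_{jk}D_{bl}U(x')$ with $x'=x+y+e_i+e_k$. Here $x'_j<x'_k$, and $x'_b=x_b\le x_l\le x'_l$ by \eqref{eq:ab}. These values are again nonnegative by \eqref{eq:C}.

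Hence \eqref{eq:loss} is nonnegative, and $V\in\cC$.
\end{proof}

\section{Proof of Assertion 3}
\label{app:3}

\begin{proof}
The function $MU$ is nonnegative, and it lies in $\cC$ by Assertion 2. If $x_i=x_j$, then $D_{ij}MU(x)=0$ by symmetry. If $x_i<x_j$, choose a pairing $\pi$ that attains the minimum defining $MU(x+e_i)$. Then
\[
D_{ij}MU(x)\ge A_\pi D_{ij}U(x)\ge0,
\]
because $x_i+y_i\le x_j+y_j$ for every $y\in\{0,1\}^n$. Thus $MU\in\cC_+$.

The product $UV$ is symmetric and nonnegative, and it satisfies $D_{ij}(UV)(x)\ge0$ when $x_i\le x_j$. To check \eqref{eq:C}, fix $x,i,j,k,l$ as in that condition. For $\xi,\eta\in\{0,1\}$, write
\[
U\bigl(x+\xi e_i+(1-\xi)e_j+\eta e_k+(1-\eta)e_l\bigr)=c_0+c_1\xi+c_2\eta+c_3\xi\eta.
\]
The coefficients are $c_0=U(x+e_j+e_l)$, $c_1=D_{ij}U(x+e_l)$, $c_2=D_{kl}U(x+e_j)$ and $c_3=D_{ij}D_{kl}U(x)$, so all are nonnegative. The same holds for $V$. Multiplying the two expressions and using $\xi^2=\xi$ and $\eta^2=\eta$ gives an expression of the same form with nonnegative coefficients. Its coefficient of $\xi\eta$ is $D_{ij}D_{kl}(UV)(x)$, so $UV\in\cC_+$.
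\end{proof}

\end{document}
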